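# A Curvature Threshold for Convex Network Models of Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEAF framework of Nguyen et al. (2026) models a Moreau envelope by an input-convex neural network (ICNN), with an added quadratic term when the objective is strongly convex. We show that the quadratic term can decide whether a small network exists. Let $F$ be a normalized Moreau envelope on $\mathbb R^n$, and require a network to approximate $F+\frac C2\|\cdot\|^2$ within $10^{-3}$ on the unit ball. For every fixed $\delta>0$ we give an explicit, polynomial-time computable $F$ for which every $C\le n^{1-\delta}$ requires $2^{n^{\Omega(1)}}$ units. This holds for all depths, weights and convex nondecreasing activations. Conversely, if units may take the maximum or log-sum-exp of two inputs, then $C=n^{1+o(1)}$ and $n^{O(\log n)}$ units suffice for every polynomial-time computable $F$, in both value and gradient. The lower bound covers these units too, so for this class of networks the critical exponent of $C$ is exactly one.

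## 1 Introduction

The proximal step is often the most expensive part of an ADMM iteration. LEAF (Nguyen et al., 2026) replaces it with the gradient of a learned Moreau envelope. An ICNN makes the learned envelope convex, and for strongly convex objectives the model is $\mathrm{ICNN}+\frac{\sigma_M}{2}\|\cdot\|^2$, with $\sigma_M$ the largest valid modulus. The error bounds for LEAF assume that the model has a small gradient error. They leave open how large such a model must be.

The quadratic term matters for this question. A convex network can add a quadratic at almost no cost, but it cannot subtract one. Hence $F+\frac C2\|\cdot\|^2$ essentially only gets easier to represent as $C$ grows, and removing curvature from the network's target can make the target harder.

This paper determines, up to a factor $n^{o(1)}$, the curvature at which all efficiently computable envelopes acquire models of quasipolynomial size. Its contributions are the following.

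- *A lower bound up to nearly linear curvature.* For an explicit smooth objective, accuracy $10^{-3}$ on the unit ball requires $2^{n^{c}}$ units whenever $C\le n^{1-\delta}$, where $c=c(\delta)>0$ (Theorem 1). The bound applies to the ICNNs of LEAF.
- *A construction just above linear curvature.* With two-input units, every normalized polynomial-time computable envelope has a model of quasipolynomial size at $C=n^{1+o(1)}$, for any fixed accuracy (Theorem 2).
- *A consequence for strongly convex objectives.* Condition number $1+O(n^{-1+\delta})$ does not guarantee a small model. With two-input units, choosing the largest modulus $\sigma_M$ can raise the required size from $n^{O(\log n)}$ to $2^{n^c}$ (Proposition 1).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes the two constructions, which Section 5 analyzes. Section 6 treats strongly convex objectives, and Section 7 concludes. The longer proofs are in the appendices.

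## 2 Literature review

**Size of convex networks.** ICNNs are due to Amos et al. (2017). Hertrich and Loho (2024) bound the size of maxout ICNNs below by extension complexity, including for approximate matching. Hertrich and Stargalla (2026) separate them exponentially from unrestricted networks for exact computation. Black et al. (2026) show that adding a suitable polytope can reduce extension complexity exponentially. These results concern polyhedral targets. Park and Kim (2026) combine an ICNN with a quadratic to approximate semiconvex functions. We know of no earlier result that locates the curvature needed for efficient approximation.

**Shifted distance matrices.** The gap between a nearly quadratic function and its tangent plane is a slightly shifted squared distance. Hrubeš (2012, 2020) relates the nonnegative rank of shifted Hamming distance matrices to Boolean complexity. The closest recent work to our lower bound is arXiv:2612.35578. It uses bounded independence to show that a constant shift of a normalized Hamming distance matrix can force exponential nonnegative and semidefinite rank. Our setting needs a relative shift as small as $n^{-1+\delta}$, an efficiently computable smooth target and arbitrary activations. We give a self-contained proof for it.

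**Techniques.** The lower bound uses a replacement argument in the style of Mossel et al. (2010). Tracking all derivatives during the replacement is an idea from pseudorandom generators for polynomial threshold functions (Kane, 2011; Kelley and Meka, 2022). Low-degree approximation of a square root appears in Lee et al. (2015).

The upper bound uses the polynomial checks of interactive proofs (Fortnow and Lund, 1993; Goldwasser et al., 2015). A quadratic reward encourages a truthful report of the input, as in rational proofs (Azar and Micali, 2012). The rounding step is a recursive version of the correlated sampling behind spherical cubes (Kindler et al., 2008), arranged so that a convex network can perform it.

## 3 Problem Formulation

The norm $\|\cdot\|$ on $\mathbb R^n$ is Euclidean, and $\mathbb B$ is its closed unit ball. For random variables, $\|\cdot\|_q$ is the $L_q$ norm. We write $a_-=\max(-a,0)$ and $[j]=\{1,\dots,j\}$.

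### 3.1 Convex networks

**Definition 1.** A *convex network* of size $S$ has units $v_j=\phi_j(\ell_j,\ell'_j)$ for $j\in[S]$. Each $\phi_j:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in both arguments. Each of $\ell_j,\ell'_j$ is an affine function of the input plus a nonnegative combination of earlier units. The output is one more such combination.

The ICNNs of LEAF are the case in which every $\phi_j$ ignores its second argument. The definition also allows $\max(a,b)$ and $\log(e^a+e^b)$. Adding a nonnegative multiple of $\|x\|^2$ costs $2n$ units of the form $\max(a,0)^2$.

### 3.2 Moreau envelopes

For a closed proper convex $f$, let $M_\lambda f(x)=\min_z\{f(z)+\frac1{2\lambda}\|x-z\|^2\}$. We call $F=M_1f$ a *normalized envelope* if $F(0)=0$ and $\nabla F(0)=0$. This can be arranged by subtracting an affine function, which costs a network nothing. Such an $F$ is convex, has a 1-Lipschitz gradient, and satisfies $0\le F(x)\le\|x\|^2/2$.

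**Definition 2.** A convex network $g$ is a *$(C,\varepsilon)$-model* of $F$ if
$$\left|g(x)-\tfrac C2\|x\|^2-F(x)\right|\le\varepsilon\qquad(x\in\mathbb B).$$

If $\|\nabla g(x)-Cx-\nabla F(x)\|\le\varepsilon$ on $\mathbb B$, then $g$ plus a constant is such a model. Lower bounds for models therefore also apply to the uniform gradient error used in LEAF.

**Definition 3.** The function $F$ has *evaluation cost $s$* if, for every $b\ge1$, a Boolean circuit of size at most $s2^b$ computes $F$ within $2^{-b}$ on $2^{-b}\mathbb Z^n\cap[-2,2]^n$, with inputs and outputs in binary.

If $F$ can be evaluated to $b$ bits in time polynomial in $n$ and $b$, its evaluation cost is polynomial in $n$.

## 4 The Two Constructions

### 4.1 The hard objective

Fix $\delta\in(0,1)$ and $m=\lceil1000/\delta\rceil$. For a large prime $N$, let $\Omega=\mathbb F_N^m$ and $n=|\Omega|$. Set
$$\Delta=\lfloor N^{1-\delta/4}\rfloor,\quad r=\lfloor N^{\delta/4}/4\rfloor,\quad R=N^{\lfloor m(1-\delta/2)\rfloor},\quad L=R/N,\quad k=N^{450}.$$
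As $N\to\infty$,
$$n^{1-\delta}k=o(R),\qquad R\le n^{1-\delta/2},\qquad R+k<\binom{\Delta+m}{m}\le n.\tag{1}$$

Call a subset of $\Omega$ *independent* if evaluation at its points gives linearly independent functionals on the polynomials of degree at most $\Delta$. Let $\mathcal P\subset\mathbb R^\Omega$ be the convex hull of the indicator vectors of independent sets. Define
$$K=\frac{\mathcal P}{4\sqrt R},\qquad f=\tfrac12\operatorname{dist}(\cdot,K)^2,\qquad F=M_1f=\tfrac14\operatorname{dist}(\cdot,K)^2.\tag{2}$$

The polytope $K$ contains the origin and has nonempty interior. The matroid greedy algorithm optimizes linear functions over $\mathcal P$ in polynomial time. Hence $F$ and $\operatorname{prox}_f$ can be computed to $b$ bits in time polynomial in $n$ and $b$ (Grötschel et al., 1988).

For a general dimension $n$, choose a prime with $N^m\le n<(2N)^m$ and replace $K$ by $K\times[0,1]^{n-N^m}$.

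We compare two random vectors. The *count vector* of a list of points records how often each point of $\Omega$ occurs.

- $Z$ is the count vector of $R+k$ independent uniform points.
- Choose $L$ independent uniform polynomial maps $\mathbb F_N\to\Omega$ of degree less than $2r$. Their values form the rows $\xi_1,\dots,\xi_L\in\Omega^N$ of an array $\xi$. Then $Y$ is the count vector of this array plus $(k/|\Omega|)\mathbf 1$.

Any $2r$ entries in a row of $\xi$ are independent and uniform.

### 4.2 Trellises

The upper bound rounds $x$ to a nearby grid point inside the network. Fix a spacing $h\in(0,1]$.

A *trellis* is a directed acyclic multigraph with a source and a sink, whose edges carry functions computed by convex networks. Some edges are *reading edges*. A reading edge for coordinate $i$, with offset $a$ and weight $c\ge12/h^2$, carries
$$c\max_{z_i\in a+2h\mathbb Z}\left(z_ix_i-\tfrac12z_i^2\right)=\tfrac c2x_i^2-\tfrac c2\operatorname{dist}(x_i,a+2h\mathbb Z)^2.\tag{3}$$
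Reading edges come in parallel pairs with the same weight and offsets $a,a+h$. Every source-to-sink path has exactly one reading edge for each coordinate. In a network we restrict (3) to $|z_i|\le4$, which changes nothing on $[-3,3]^n$.

The *size* of a trellis counts its edges and the units computing their functions. The *score* $t_w(x)$ of a path $w$ is the sum of its edge functions. Put
$$M=\max_wt_w,\qquad M^+=\log\sum_we^{t_w}.$$
Dynamic programming computes each of these with at most one additional unit per edge. Let $\nu(x)$ count the paths with $t_w(x)>M(x)-1$.

In a *random trellis*, the graph is fixed. Each pair of reading edges takes its offset from a family of independent uniform variables on $[0,2h)$, each assigned to one coordinate. There may also be random constants independent of these offsets. The trellis has *curvature $\Gamma$* if every $t_w(x)-\frac\Gamma2\|x\|^2$ is integrable and depends on $x$ and the offsets only through the residues $x_i-a\bmod 2h$.

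## 5 Theoretical Analysis

We begin with the lower bound. In Lemmas 1 and 2, $n=N^m$ and $N$ is large in terms of $\delta$. The first lemma says that $\mathcal P$ separates $Y$ from $Z$.

**Lemma 1.** Always $\operatorname{dist}(Y,\mathcal P)^2\ge R/4$. The event
$$\mathcal E=\left\{\|Z\|\le2\sqrt R,\ \operatorname{dist}(Z,\mathcal P)^2\le R/1000\right\}$$
has probability at least $1-n^{-12}$.

**Proof:** See Appendix A.

Suppose $Z$ could be obtained from $Y$ by adding centered noise of total variance $k$. Jensen's inequality would then bound the mean of $g-\frac C2\|\cdot\|^2$ at $Y$ by its mean at $Z$ plus $Ck/2$, for every convex $g$. Lemma 1 rules out such a coupling. The next lemma provides a substitute for its conditional expectation, and this substitute suffices for small networks.

**Lemma 2.** There is a linear map $\mathcal L$ from functions of $Z$ to functions of $\xi$ such that:

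1. $\|\mathcal LX\|_2\le\|X\|_2$ for every $X$;
2. $\mathcal L1=1$, $\mathcal LZ=Y$ and $\mathcal L\|Z\|^2\le\|Y\|^2+k$;
3. if $0\le X\le1$, then $\mathbb E(\mathcal LX)_-\le\eta:=10(L2^{-r})^{1/4}$.

**Proof:** See Appendix B.

**Theorem 1 (Below the threshold).** For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. If $C\le n^{1-\delta}$, every $(C,10^{-3})$-model of the envelope (2) has size at least $2^{n^c}$.

**Proof:** See Appendix C.

For the upper bound, we first build a trellis with few nearly optimal paths.

**Lemma 3.** For large $n$ and every integer $p_0\ge1$, there is a random trellis of size at most $p_0h^{-1}e^{O(\log^2n)}$ and curvature
$$\Gamma\le p_0h^{-2}\exp\left(O\left(\frac{\log n\,\log\log\log n}{\log\log n}\right)\right)$$
such that $\Pr[\nu(x)>6p_0]\le2^{-p_0}$ for every $x$.

**Proof:** See Appendix D.

A *reading* $(w,z)$ is a path together with a choice of $z_i\in[-4,4]$ in (3) on each of its reading edges. Its score $t_{w,z}$ uses the chosen terms in place of the maxima. When few paths compete, a network can add an arbitrary efficiently computable reward to this score.

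**Lemma 4.** Let a trellis have size $\Sigma$, and let $s'\ge2$. Suppose $H:[-4,4]^n\to[0,1]$ takes at most $s'$ values. Suppose also that each predicate $H(z)\ge y$ has a NAND circuit with at most $s'$ wires, whose input bits each depend on one coordinate of $z$. For every odd prime field $\mathbb F$, there is a convex network $g_H$ of size at most $(\Sigma/h)|\mathbb F|^{O(\log s')}$ such that, on $[-3,3]^n$,
$$M\le g_H\le M+1,\qquad 0\le g_H-\max_{w,z}\{t_{w,z}+H(z)\}\le\frac{2s'^2\nu}{|\mathbb F|}.$$

**Proof:** See Appendix E.

**Theorem 2 (Above the threshold).** Let $n$ be large and $0<\varepsilon\le1/4$. There is
$$\Gamma\le n^{1+o(1)}\varepsilon^{-2}\log(1/\varepsilon)$$
with the following property. For every $C\ge\Gamma$, every normalized envelope $F$ of evaluation cost $s\ge1$ has a $(C,\varepsilon)$-model $g$ of size $\exp(O(\log^2(sn/\varepsilon)))$. Moreover,
$$\|\gamma-Cx-\nabla F(x)\|\le\varepsilon\qquad(x\in\mathbb B,\ \gamma\in\partial g(x)).$$
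For $C=\Gamma$, only maximum and log-sum-exp units are used.

**Proof:** See Appendix F.

**Remark 1.** Theorem 1 applies to the ICNN architecture of LEAF. Theorem 2 uses two-input units, and we do not claim it for networks with only softplus activations. It is also an existence result on a ball. It gives neither a training method nor the global gradient Lipschitz bound required by the convergence theorem of LEAF.

## 6 The Threshold for Strongly Convex Objectives

With $K$ from Section 4.1 and $\mu\ge1$, let
$$f_\mu=\tfrac12\operatorname{dist}(\cdot,K)^2+\tfrac\mu2\|\cdot\|^2.$$
This objective is smooth and strongly convex, with condition number at most $1+1/\mu$. At ADMM penalty $\rho=\mu$, completing the square gives
$$M_{1/\rho}f_\mu(q)=\tfrac\mu4\|q\|^2+\alpha F(q/2),\qquad\alpha=\frac{4\mu}{2\mu+1}\in[4/3,2).\tag{4}$$
Since $F$ vanishes on an open set, the largest strong convexity modulus of (4) is $\sigma_M=\mu/2$.

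**Proposition 1.** Let $n$ be large, and require $g+\frac\sigma2\|\cdot\|^2$ to approximate (4) within $10^{-3}$ on $2\mathbb B$, with $g$ a convex network.

1. If $\sigma_M-\sigma\le n^{1-\delta}/3$, then $g$ needs at least $2^{n^c}$ units.
2. If $\sigma_M-\sigma\ge n^{1+\delta}$, then $n^{O(\log n)}$ units suffice.

**Proof:** The requirement says exactly that $x\mapsto g(2x)/\alpha$ is a $(C,10^{-3}/\alpha)$-model of $F$, where $C=4(\sigma_M-\sigma)/\alpha$. Apply Theorems 1 and 2. $\square$

For $\mu=n^{1-\delta}/2$, every $\sigma\ge0$ falls under part 1, although the condition number is at most $1+2n^{-1+\delta}$. For $\mu=n^3$, the plain network with $\sigma=0$ falls under part 2, while the choice $\sigma=\sigma_M$ prescribed in LEAF falls under part 1.

## 7 Conclusion

For convex networks with two-input units and accuracy $10^{-3}$ on the unit ball, the worst-case size of a model of an efficiently computable envelope changes at curvature $n^{1\pm o(1)}$. A polynomial factor below this scale, an explicit envelope needs $2^{n^{\Omega(1)}}$ units. Above it, quasipolynomial size always suffices.

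The results are asymptotic, and the exponent $c$ is small. It remains open whether Theorem 2 holds with polynomial size, or with one-input activations.

## Appendix A. Proof of Lemma 1

A polynomial of degree at most $\Delta$ has degree at most $\Delta(2r-1)$ along each chosen curve. The evaluation functionals of one row therefore span a space of dimension at most $2r\Delta\le N/2$.

Let $V$ be the set of points occurring in $\xi$. Every vector in $\mathcal P$ has coordinate sum at most $R/2$ on $V$, whereas $Y$ has sum at least $R$ there. Since $|V|\le R$, Cauchy–Schwarz gives $\operatorname{dist}(Y,\mathcal P)^2\ge R/4$.

Now draw the points of $Z$ in order. Call a draw dependent if its functional lies in the span of the earlier ones. By (1), some nonzero polynomial of degree at most $\Delta$ vanishes at all earlier points, and a dependent draw must be a zero of it. By the Schwartz–Zippel lemma, this has conditional probability at most $\Delta/N\le N^{-\delta/4}$. A Chernoff bound shows that there are at most $3RN^{-\delta/4}$ dependent draws, except with probability $n^{-13}$.

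Let $b=\lceil30/\delta\rceil$. The probability that some point is drawn at least $b$ times is at most $n((R+k)/n)^b\le n^{-13}$.

Outside these two events, $Z$ is the indicator of an independent set of size at most $R+k$, plus a vector of squared norm at most $3bRN^{-\delta/4}=o(R)$. Thus $\mathcal E$ holds. $\square$

## Appendix B. Proof of Lemma 2

We use the Hoeffding decomposition. A symmetric function $\psi$ of independent uniform points $\omega_1,\dots,\omega_J$ is an orthogonal sum $\sum_{I\subseteq[J]}\psi_{|I|}(\omega_I)$. Its kernels
$$\psi_j(u)=\sum_{T\subseteq[j]}(-1)^{j-|T|}\,\mathbb E[\psi\mid\omega_T=u_T]$$
are symmetric and have mean zero in each variable.

Call a set $I$ of cells of $\xi$ *admissible* if it has at most $r$ cells in each row. View $X$ as a symmetric function of $R+k$ points and define
$$\mathcal LX=\sum_{I\text{ admissible}}X_{|I|}(\xi_I).$$
The entries in a union of two admissible sets are independent and uniform. The summands are therefore orthogonal and keep their norms, which proves part 1.

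If $X$ has Hoeffding degree at most two, then $\mathcal LX$ is its conditional expectation given that the first $R$ points equal $\xi$. This proves part 2.

For part 3, we show that $\mathcal LX$ is close to a square. Identify multisets with count vectors, and write $|x|$ for the size of $x$. Define
$$D_\omega\psi(x)=\psi(x+e_\omega)-\psi(x),\qquad D_u=D_{u_1}\cdots D_{u_j}.$$
The symbol $\mathbb E_u$ averages over uniform $u\in\Omega^j$, and $x+u_T$ is $x$ with the points $u_i$, $i\in T$, added.

### B.1 A composition lemma

**Lemma 5.** Let $0<\beta\le1/N$. Let $A,W$ be real functions on all multisets, or on those up to a given size, with $W>0$ and $|A|\le W$. Suppose that, for $1\le j\le N$ and wherever defined,
$$\mathbb E_u|D_uA(x)|\le\beta^{5j}W(x),\qquad\mathbb E_u|D_uW(x)|\le\beta^{5j}W(x).$$
Let $\varphi=A/W$, or let $\varphi=\sqrt W$ if $W\le1$. Then $\mathbb E_u|D_u\varphi(x)|\le6\beta^j$ for $0\le j\le N$, wherever defined.

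**Proof:** We use induction on $j$, for all $x$ at once. The case $j=0$ holds because $|\varphi|\le1$.

Put $\kappa=\beta/(6N)$. Call a nonempty $T\subseteq[j]$ *heavy* if $|D_{u_T}A(x)|$ or $|D_{u_T}W(x)|$ exceeds $\kappa^{|T|}W(x)$. This event depends only on $u_T$ and has probability at most $2(\beta^5/\kappa)^{|T|}$.

Suppose no set is heavy. The multi-affine polynomial
$$\widetilde W(\zeta)=\sum_{T\subseteq[j]}D_{u_T}W(x)\prod_{i\in T}\zeta_i$$
interpolates the values $W(x+u_T)$ on $\{0,1\}^j$. For complex $|\zeta_i|\le2/\beta$, it differs from $W(x)$ by at most $(e^{1/3}-1)W(x)<W(x)/2$. The corresponding $\widetilde A$ differs from $A(x)$ by at most the same amount.

Thus $\varphi$ has a holomorphic interpolant bounded by 3 on this polydisc. The difference $D_u\varphi(x)$ is the integral of its mixed derivative over $[0,1]^j$. Cauchy's estimate with radius $1/\beta$ bounds it by $3\beta^j$.

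If $T$ is heavy, use
$$|D_u\varphi(x)|\le\sum_{V\subseteq T}\left|D_{u_{[j]\setminus T}}\varphi(x+u_V)\right|.$$
Given $u_T$, induction bounds the expectation of the right side by $2^{|T|}\cdot6\beta^{j-|T|}$. Summing over $T$ gives
$$\mathbb E_u|D_u\varphi(x)|\le3\beta^j+12\beta^j\sum_{i\ge1}(12N^2\beta^3)^i\le6\beta^j.\qquad\square$$

### B.2 A low-degree square root

Replacing $X$ by $\max(X,2^{-N})$ changes $\mathcal LX$ by at most $2^{-N}$ in $L_2$. We may therefore assume $2^{-N}\le X\le1$ and restore this error at the end.

For $|x|\le R$, let $p(x)$ be the expectation of $X$ after completing $x$ to $R+k$ points with independent uniform draws. We claim that
$$\mathbb E_u|D_up(x)|\le(4N/\sqrt k)^jp(x)\le N^{-220j}p(x)\qquad(1\le j\le N,\ |x|+j\le R).\tag{5}$$

Let $X'=X(x+\cdot)$, a function of at least $k$ fresh points. Then $D_up(x)=X'_j(u)$. Center $\operatorname{sign}X'_j$ in each variable to obtain a kernel $\chi$ with $|\chi|\le2^j$. Choose $j$ disjoint blocks of $k/N$ fresh points. Let $V$ be the average of $\chi$ over all choices of one point from each block. Then $\mathbb E|X'_j|=\mathbb E[X'V]$.

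Martingale differences satisfy $\|\sum_id_i\|_q^2\le(q-1)\sum_i\|d_i\|_q^2$ for $q\ge2$ (Rio, 2009). Applying this once in each block, with $q=N$, gives $\|V\|_N\le(2N/\sqrt k)^j$. Hölder's inequality now yields
$$\mathbb E[X'V]\le p(x)^{1-1/N}\|V\|_N\le2p(x)\|V\|_N,$$
which proves (5).

Let $\psi$ be $p$ or $\sqrt p$. By (5) and Lemma 5, with $A=W=p$ and $\beta=N^{-44}$,
$$\mathbb E_u|D_u\psi(x)|\le6N^{-44N}\qquad(u\in\Omega^N,\ |x|=R-N).$$

View $\psi$ as a function on $\Omega^R$, and let $\psi^{=a}$ be its Hoeffding component of degree $a$. Let $u$ be the first $N$ variables and $x$ the others. Centering in each variable of $u$ sends $\psi$ and $D_u\psi(x)$ to the same function. Since centering is an orthogonal projection and $|D_u\psi|\le2^N$, symmetry gives
$$\sum_a\frac{\binom aN}{\binom RN}\|\psi^{=a}\|_2^2\le6\cdot2^NN^{-44N}.$$
Put $d=RN^{-43}$. For $a>d$, the binomial ratio is at least $(N^{-43}/2)^N$. Hence
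$$\Big\|\sum_{a>d}\psi^{=a}\Big\|_2\le2^{-N}.\tag{6}$$

Using the kernels of $\psi$ on $\Omega^R$, define for lists $x$ of any length
$$\widehat\psi(x)=\sum_{|I|\le d}\psi_{|I|}(x_I).$$
This is a polynomial of degree at most $d$ in the count vector, and $D_u\widehat\psi(0)=\psi_j(u)$ for $j\le d$. The kernels of $p$ are those of $X$.

### B.3 Replacing one row

Set $\vartheta=N^{-21}$. On pairs $P=(P_1,P_2)$ of polynomials of degree at most $d$, define the Hilbert norm
$$\|P\|_*^2=\sum_{j=0}^d\vartheta^{-2j}\,\mathbb E_{u\in\Omega^j}\|D_uP(0)\|^2.$$
Shifting the index gives
$$\mathbb E_{u\in\Omega^j}\|D_uP\|_*^2\le\vartheta^{2j}\|P\|_*^2.\tag{7}$$
Define
$$W(P)=1+\|P\|_*^2,\qquad A(P)=\tfrac12\left(P_2(0)-P_1(0)^2\right),\qquad\Phi=A/W.$$
Then $|\Phi|\le1$. For a row $u\in\Omega^N$, put
$$\tau_u=\sum_{T\subseteq[N]}D_{u_T},\qquad\pi_u=\sum_{|T|\le r}D_{u_T}.$$
The operator $\tau_u$ is translation by the count vector of $u$. All these operators commute.

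**Lemma 6.** Let $u$ be a row of $\xi$ and $U$ a uniform row. For every fixed $Q$,
$$\mathbb E\,\Phi(\pi_uQ)^2\le\mathbb E\,\Phi(\tau_UQ)^2+2^{-r}W(Q).$$

**Proof:** Let $a(x),w(x),\varphi(x)$ be the values of $A,W,\Phi$ at $Q(x+\cdot)$. We use the product rule
$$D_{u_V}(\psi\chi)=\sum_{T\cup T'=V}(D_{u_T}\psi)(D_{u_{T'}}\chi),\tag{8}$$
which has $3^{|V|}$ terms and also holds for inner products.

By (7), (8) and Cauchy–Schwarz, the mean absolute differences of order $j$ of $a$ and $w$ at $x$ are at most $(3\vartheta)^jw(x)$. Lemma 5 therefore applies to $\varphi$ with $\beta=N^{-4}$.

Write $[\psi]_T=D_{u_T}\psi(0)$ and $\overline\psi=\sum_{|T|\le r}[\psi]_T$. By (8),
$$\overline\psi\,\overline\chi-\overline{\psi\chi}=\sum_{|T|,|T'|\le r<|T\cup T'|}[\psi]_T[\chi]_{T'}.\tag{9}$$
Each term involves at most $2r$ entries of $u$, so it has the same law as for a uniform row. Applying (9) to the quadratic parts of $W$ and $A$ gives
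$$\mathbb E|W(\pi_uQ)-\overline w|,\ \ \mathbb E|A(\pi_uQ)-\overline a|\ \le\ \sum_{j>r}(3N\vartheta)^jW(Q)\le N^{-19r}W(Q).$$

Next apply (9) to $a=\varphi w$. Given $u_{T'}$, Lemma 5 bounds the mean of $|[\varphi]_T|$ by $2^{|T\cap T'|}\cdot6\beta^{|T\setminus T'|}$. Thus $\mathbb E|[\varphi]_T[w]_{T'}|\le6\beta^{|T\cup T'|}W(Q)$, and
$$\mathbb E|\overline\varphi\,\overline w-\overline a|\le6\sum_{j>r}(3N\beta)^jW(Q)\le N^{-2r}W(Q).$$

Always $|\overline\varphi|\le N^{2r}$ and $W(\pi_uQ)\ge1$. The three estimates therefore imply
$$\mathbb E|\overline\varphi-\Phi(\pi_uQ)|\le\mathbb E|\overline\varphi\,W(\pi_uQ)-A(\pi_uQ)|\le N^{-r}W(Q).$$
Since $|\Phi|\le1$, it follows that
$$\mathbb E\,\Phi(\pi_uQ)^2\le\mathbb E\,\overline\varphi^{\,2}+2N^{-r}W(Q).$$

The expectation of $\overline\varphi^{\,2}$ is unchanged when $u$ is replaced by $U$. For a uniform row, $|[\varphi]_T|\le2^{|T|}$ and Lemma 5 give $\|[\varphi]_T\|_2^2\le6(2\beta)^{|T|}$. Hence
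$$\|\overline\varphi-\Phi(\tau_UQ)\|_2\le\sqrt6\sum_{j>r}(N\sqrt{2\beta})^j\le4^{-r}.$$
The total error is at most $3\cdot4^{-r}+2N^{-r}W(Q)\le2^{-r}W(Q)$. $\square$

### B.4 Replacing all rows

Let $U_1,\dots,U_L$ be independent uniform rows, and define
$$P^{(\ell)}=\pi_{\xi_1}\cdots\pi_{\xi_\ell}\,\tau_{U_{\ell+1}}\cdots\tau_{U_L}\left(\widehat{\sqrt p},\ \widehat p\right).$$

Let $Q$ be such a product, possibly with one factor omitted. For uniform $u\in\Omega^j$, each component of $D_uQ(0)$ is an orthogonal sum of kernels $\psi_{j+|I|}$, evaluated at $u$ and at a set $I$ of cells. Its second moment is at most
$$\sum_{j\le a\le d}\binom R{a-j}\|\psi_a\|_2^2\le\left(\frac d{R-d}\right)^j\|\psi\|_2^2\le(\vartheta^2/2)^j.$$
Consequently $\mathbb EW(Q)\le5$.

By (6), $\mathbb E\,\Phi(P^{(0)})^2\le\mathbb E|A(P^{(0)})|\le2^{1-N}$. Applying Lemma 6 to each row in turn, conditional on the other rows, gives
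$$\mathbb E\,\Phi(P^{(L)})^2\le2^{1-N}+5L2^{-r}\le6L2^{-r}.$$

Let $p'=P^{(L)}_2(0)$, and evaluate $\Phi$ and $W$ at $P^{(L)}$. Both $p'_-\le2|\Phi|W$ and $p'_-\le W^{1/2}$ hold. Taking their geometric mean and applying Hölder's inequality gives
$$\mathbb Ep'_-\le\sqrt2\,(\mathbb E\Phi^2)^{1/4}(\mathbb EW)^{3/4}\le8(L2^{-r})^{1/4}.$$

Finally, $p'$ is the sum defining $\mathcal LX$, restricted to $|I|\le d$. By (6) and orthogonality, $\|\mathcal LX-p'\|_2\le2^{-N}$. Adding this error and the one from the start of Section B.2 proves part 3. $\square$

## Appendix C. Proof of Theorem 1

Restricting to a coordinate subspace, we may assume $n=N^m$ and $C\le2^mn^{1-\delta}$. At a cost of $2n$ units, we may also assume $C\ge0$. We show that a model $g$ must have size $S>2^{r/30}$. This gives the theorem with $c=\delta/(5m)$.

Suppose instead that $S\le2^{r/30}$. Put
$$G(x)=16R\,g\!\left(\frac x{4\sqrt R}\right),\qquad H=G-\tfrac C2\|\cdot\|^2.$$
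On the ball of radius $4\sqrt R$, the function $H$ is within $0.016R$ of $\frac14\operatorname{dist}(\cdot,\mathcal P)^2$. Lemma 1 gives
$$|H(Z)|\le0.017R\ \text{ on }\mathcal E,\qquad H(Y)\ge0.046R\ \text{ if }\|Y\|\le2\sqrt R.\tag{10}$$

**Decomposition by units.** Fix $y$ with $\|y\|\le2\sqrt R$. For each unit of $G$, choose a subgradient $(\alpha_j,\alpha'_j)\ge0$ of $\phi_j$ at $(\ell_j(y),\ell'_j(y))$. Then
$$B_j(z)=v_j(z)-v_j(y)-\alpha_j(\ell_j(z)-\ell_j(y))-\alpha'_j(\ell'_j(z)-\ell'_j(y))\ge0.$$
Substituting backward from the output gives numbers $\lambda_j\ge0$ and a vector $\gamma$ with
$$G(z)-G(y)-\langle\gamma,z-y\rangle=\sum_{j=1}^S\lambda_jB_j(z).\tag{11}$$

In particular, $\gamma\in\partial G(y)$. Since $|G|=O((C+1)R)$ on the ball of radius $4\sqrt R$, we have $\|\gamma\|=O((C+1)\sqrt R)$. Thus (11) is at most $n^2$ on $\mathcal E$. Each function $1_{\mathcal E}\lambda_jB_j/n^2$ takes values in $[0,1]$ and belongs to
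$$V_j=\operatorname{span}\{1_{\mathcal E},\ 1_{\mathcal E}v_j,\ 1_{\mathcal E}\ell_j,\ 1_{\mathcal E}\ell'_j\}.$$
This space does not depend on $y$.

**Uniform positivity.** Define
$$\Theta_j(\xi)=\sup\{(\mathcal LX)_-(\xi):X\in V_j,\ 0\le X\le1\}.$$
For $0<t\le1$, this set of functions $X$ contains a $t$-net of size at most $(3/t)^4$ in the supremum norm. By Auerbach's lemma, $V_j$ has a basis of unit vectors in which every coordinate of $X$ is at most $\|X\|_\infty$ in absolute value.

Apply part 3 of Lemma 2 to the net and part 1 to the basis. With $t=\eta^{1/5}$, this gives
$$\mathbb E\Theta_j\le(3/t)^4\eta+4t=85\eta^{1/5}.$$

Let $\Theta_0$ be the sum of $|\mathcal L(1_{\mathcal E^c}X)|$ over the $n+2$ functions $X=1$, $Z_\omega$ and $\|Z\|^2$. Each is bounded by $n^2$, so $\mathbb E\Theta_0\le(n+2)n^2n^{-6}$. Our assumption on $S$ now gives
$$\mathbb E\Big[n^2\sum_{j=0}^S\Theta_j\Big]=o(1).\tag{12}$$

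**The contradiction.** The left side of (11) equals $H(z)+q(z)$, where
$$q(z)=\tfrac C2\|z\|^2-G(y)-\langle\gamma,z-y\rangle.$$
The coefficients of $q$ in the $n+2$ functions above are at most $n^2$ in absolute value.

Multiply (11) by $1_{\mathcal E}$, apply $\mathcal L$ with $y$ fixed, and evaluate at any $\xi$ with $Y(\xi)=y$. There, part 2 of Lemma 2 gives $\mathcal Lq\le Ck/2-H(y)$. Hence, whenever $\|Y\|\le2\sqrt R$,
$$H(Y)\le\frac{Ck}2+\mathcal L(1_{\mathcal E}H)+n^2\sum_{j=0}^S\Theta_j.\tag{13}$$

Lemma 2 gives $\mathbb E\|Y\|^2\le\mathbb E\|Z\|^2=(1+o(1))R$, so $\|Y\|>2\sqrt R$ has probability at most $0.26$. By (10) and part 1 of that lemma, $\mathcal L(1_{\mathcal E}H)>0.04R$ has probability at most $0.19$. By (12), the last term of (13) exceeds 1 with probability $o(1)$.

Some $\xi$ avoids all three events. For this $\xi$, (1), (10) and (13) give $0.046R\le0.04R+o(R)$, a contradiction. $\square$

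## Appendix D. Proof of Lemma 3

Write $b=M^+-M$. Call a random trellis *good* if $\Pr[b(x)\le1/10]\ge1/2$ for every $x$.

**One coordinate.** Take one pair of reading edges with $c=12/h^2$. With probability $1/2$, the input is within $h/4$ of $a+h\mathbb Z$. The two scores then differ by at least 3, so $b\le e^{-3}$. This trellis is good and has curvature $12/h^2$.

**Combining blocks.** Set
$$G=\lceil\log n\rceil,\qquad p=\lceil\log_2(20G)\rceil,\qquad\kappa=10\log G.$$
Given a good trellis, place $p$ independent copies on each of $G$ disjoint blocks of coordinates. Index them by $(j,a)\in[G]\times[p]$.

For each label $\mathbf a\in[p]^G$, form a branch by concatenating the copies $(j,a_j)$. Append an edge carrying
$$-\log E_{\mathbf a}+\sum_j\Big[\kappa M_{j,a_j}+\sum_{a\ne a_j}\left(M_{j,a}+\kappa M^+_{j,a}\right)\Big],$$
where the $E_{\mathbf a}$ are independent exponential variables of mean one. This edge function is computed by a convex network. Put the branches in parallel and multiply every edge function by $\kappa$.

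With $J=\sum_{j,a}(M_{j,a}+\kappa M^+_{j,a})$, a path has score
$$\kappa\Big[J-\log E_{\mathbf a}+\sum_j\left(t_{w_j}-M_{j,a_j}-\kappa b_{j,a_j}\right)\Big].\tag{14}$$
The curvature has been multiplied by $\kappa p(1+\kappa)=O(\log^3G)$, and the size by at most $5Gp^G$.

**The new trellis is good.** Fix $x$. With probability at least $0.95$, each block has a copy with $b\le1/10$. Condition on copies with this property, and put
$$Z_{j,a}=\sum_we^{\kappa(t_w-M_{j,a})},\qquad\omega_{j,a}=e^{-\kappa b_{j,a}}Z_{j,a}^{1/\kappa},\qquad\omega_{\mathbf a}=\prod_j\omega_{j,a_j}.$$
For each copy,
$$1\le Z_{j,a}\le1+(e^{b_{j,a}}-1)^\kappa\le e^{\kappa b_{j,a}}.$$

Call the exponential of a path's score its weight. By (14), branch $\mathbf a$ has total weight $e^{\kappa J}(\omega_{\mathbf a}/E_{\mathbf a})^\kappa$. The heaviest branch $\mathbf a^*$ therefore has the product distribution proportional to $\omega_{\mathbf a}$.

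A copy with $b\le1/10$ has $\omega\ge e^{-\kappa/10}$, while a copy with $b>1/2$ has $\omega\le e^{-(\kappa-1)/2}$. So all copies selected by $\mathbf a^*$ have $b\le1/2$, except with probability $Gpe^{1/2-0.4\kappa}=o(1)$. In that case, the ratio of the branch's weight to the weight of its best path is
$$\prod_jZ_{j,a_j^*}\le(1+0.65^\kappa)^G=1+o(1).$$

To bound the other branches, normalize $\sum_{\mathbf a}\omega_{\mathbf a}=1$. Let $T_{\mathbf a}=E_{\mathbf a}/\omega_{\mathbf a}$ and $T=\min_{\mathbf a}T_{\mathbf a}$, so that $\mathbb ET=1$. Given $T$ and $\mathbf a^*$, each other $T_{\mathbf a}-T$ has density at most $\omega_{\mathbf a}$. Hence
$$\mathbb E\sum_{\mathbf a\ne\mathbf a^*}(T/T_{\mathbf a})^\kappa\le\mathbb E\int_0^\infty(1+u/T)^{-\kappa}\,du=\frac1{\kappa-1}=o(1).$$
Thus the new $b$ is at most $1/10$ with probability at least $0.95-o(1)$.

**Iteration and amplification.** Apply this step $\lceil\log n/\log G\rceil$ times and fix any surplus coordinates at zero. The result is a good trellis on $n$ coordinates with the stated size and curvature bounds for $p_0=1$.

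Finally, place $p_0$ independent copies in parallel, following copy $a$ with an edge carrying $\sum_{a'\ne a}M^+_{a'}$. This multiplies the curvature by $p_0$ and gives all branches the same total weight. Except with probability $2^{-p_0}$, some copy has $b\le1/10$. The combined trellis then has $e^b\le2p_0$, so $\nu\le e^{1+b}\le6p_0$. $\square$

## Appendix E. Proof of Lemma 4

Call a reading *competitive* at $x$ if its score exceeds $M(x)-1$. If $|z_i-x_i|\ge h$, moving $z_i$ to the nearest point offered by its pair of edges raises the score by at least $3ch^2/8>1$. A competitive reading therefore has $\|z-x\|_\infty<h$ and is determined by its path. There are at most $\nu(x)$ such readings.

Fix a value $y$ of $H$. Order the wires of the circuit for $H(z)\ge y$ topologically, with the inputs first. Identify them with distinct points of $\{0,1\}^{m'}$, where $m'=\lceil\log_2s'\rceil$. Let $\chi_j$ be the multilinear indicator of wire $j$, and define over $\mathbb F$
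$$P_i^z=\sum_{j\le i}\operatorname{wire}_j(z)\,\chi_j.$$
For $a\in\mathbb F^{m'}$ and $v\in\mathbb F$, put
$$I_{i,a,v}(x)=\max_{w,z}\left\{t_{w,z}(x)+y\,1[P_i^z(a)=v]\right\}.$$
We construct networks $V_{i,a,v}$ approximating these functions.

**Inputs.** If $i$ is the last input wire, then $P_i^z(a)$ is a sum of contributions from single coordinates of $z$. Dynamic programming along the trellis, with the running sum as an extra state, computes $V_{i,a,v}=I_{i,a,v}$ exactly. It uses $O(|\mathbb F|\Sigma/h)$ units.

**Gates.** Suppose wire $i$ is the NAND of wires $j,j'$. Let $c$ be a curve of degree at most two with $c(0)=a$, $c(1)=j$ and $c(2)=j'$. Define
$$V_{i,a,v}=\max_Q\ \frac1{|\mathbb F|}\sum_{u\in\mathbb F}V_{i-1,c(u),Q(u)}.$$
The maximum ranges over the nonempty set of univariate polynomials $Q$ of degree at most $2m'$ satisfying
$$Q(0)+\chi_i(a)\left(1-Q(1)Q(2)\right)=v.$$

By induction, $M\le V_{i,a,v}\le M+1$. If $P_i^z(a)=v$, then $Q=P_{i-1}^z\circ c$ is allowed. This gives $V_{i,a,v}\ge I_{i,a,v}$, again by induction.

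For the upper estimate, fix $x$ and an allowed $Q$. If $P_i^z(a)\ne v$, the polynomials $P_{i-1}^z\circ c$ and $Q$ differ, so they agree at no more than $2m'$ points. Hence, for all but $2m'\nu(x)$ values of $u$, no competitive reading with $P_i^z(a)\ne v$ receives the reward in $I_{i-1,c(u),Q(u)}$.

Noncompetitive readings contribute at most $M(x)$ even with the reward. For those $u$, therefore, $I_{i-1,c(u),Q(u)}\le I_{i,a,v}$. For the remaining $u$, the excess is at most one. Each gate thus adds at most $2m'\nu(x)/|\mathbb F|$ to the error.

**Output.** Take $i$ to be the last wire, $a$ the point representing the output wire, and $v=1$. Let $g_H$ be the maximum of the resulting networks over all values $y$ of $H$. Since $\max_yy\,1[H(z)\ge y]=H(z)$, the claimed estimates follow. Each gate costs at most $|\mathbb F|^{3m'+2}$ units for each $y$, which gives the size bound. $\square$

## Appendix F. Proof of Theorem 2

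Set
$$h=\frac{\varepsilon}{4\sqrt n},\qquad\zeta=(\varepsilon/n)^6,\qquad p_0=\lceil\log_2(1/\zeta)\rceil.$$
Take the trellis of Lemma 3. Its curvature $\Gamma$ satisfies the stated bound, and $1\le\Gamma\le n^2\varepsilon^{-3}$ for large $n$. It suffices to treat $C=\Gamma$, because further curvature costs $2n$ units.

Choose the least $b$ with $2^{-b}\le\zeta/n$. Define $H(z)$ by rounding $z$ to the grid of Definition 3, evaluating the circuit, rounding its output to a multiple of $2^{-b}$, and clipping to $[0,1]$. Then $|H-F|\le\zeta$ on $1.2\mathbb B$.

Lemma 4 applies with $s'=(sn/\varepsilon)^{O(1)}$. Choose a prime field of size between $12s'^2p_0/\zeta$ and twice that number. The resulting random network $g_H$ has size $\exp(O(\log^2(sn/\varepsilon)))$.

**The mean network.** For each path $w$, let $\sigma_w=t_w(x)-\frac\Gamma2\|x\|^2$, and write its best reading as $x+d_w$. Then $\|d_w\|\le\varepsilon/4$. Because the offsets are uniform, the joint law of $(\sigma_w,d_w)_w$ does not depend on $x$. Using this law, define
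$$\widetilde F(x)=\mathbb E\max_w\{\sigma_w+F(x+d_w)\}-\mathbb E\max_w\sigma_w.$$
Readings that are not best on their paths are noncompetitive, so they do not affect the maximum in Lemma 4. Lemmas 3 and 4 therefore give
$$\left|\mathbb E[g_H(x)-M(0)]-\tfrac\Gamma2\|x\|^2-\widetilde F(x)\right|\le3\zeta\qquad(x\in1.1\mathbb B).$$

**A finite average.** With the untruncated edges (3), $M$ is convex and $M-\frac\Gamma2\|\cdot\|^2$ is $2h$-periodic in each coordinate. Along a coordinate line, every point is within $h$ of a maximizer of this periodic function. Convexity of $M$ then bounds its oscillation on that line by $\Gamma h^2/2$. Its total oscillation is at most $n\Gamma h^2/2\le\Gamma$.

Consequently, the convex function $g_H-M(0)$ is bounded by $O(\Gamma)$ on $3\mathbb B$, and so it is $O(\Gamma)$-Lipschitz on $2\mathbb B$. Apply Hoeffding's inequality on a net of $1.1\mathbb B$ whose mesh is a small multiple of $\zeta/\Gamma$. The net has $\exp(O(n\log(n/\varepsilon)))$ points. Hence some average $g$ of $(n/\varepsilon)^{O(1)}$ realizations of $g_H-M(0)$ satisfies
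$$\left|g(x)-\tfrac\Gamma2\|x\|^2-\widetilde F(x)\right|\le5\zeta\qquad(x\in1.1\mathbb B).\tag{15}$$
This average is a convex network of the required size.

**Values and gradients.** For $x\in\mathbb B$,
$$|\widetilde F(x)-F(x)|\le\max_{\|d\|\le\varepsilon/4}|F(x+d)-F(x)|\le0.3\varepsilon.$$
Together with (15), this shows that $g$ is a $(\Gamma,\varepsilon)$-model.

Let $e$ be a unit vector and $\lambda=\varepsilon/(2(\Gamma+1))$. Since the law of $(\sigma_w,d_w)_w$ is the same at $x$ and $x+\lambda e$,
$$\widetilde F(x+\lambda e)-\widetilde F(x)\le\max_{\|d\|\le\varepsilon/4}\{F(x+d+\lambda e)-F(x+d)\}\le\lambda\langle\nabla F(x),e\rangle+\frac{\lambda\varepsilon}4+\frac{\lambda^2}2.$$
For $\gamma\in\partial g(x)$, combine this with (15) and $\lambda\langle\gamma,e\rangle\le g(x+\lambda e)-g(x)$ to obtain
$$\langle\gamma-\Gamma x-\nabla F(x),e\rangle\le\frac\varepsilon4+\frac{(\Gamma+1)\lambda}2+\frac{10\zeta}\lambda\le\varepsilon.$$
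Maximizing over $e$ completes the proof. $\square$
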